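\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|_1}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{Almost Nonexpansive $\ell_1$-Decoding of Compressible Signals\\ from Lossless Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recovery guarantee in compressed sensing bounds the distance between the estimate and the signal.
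It says little about how the estimate reacts to a small change in an observation that is already noisy.
For the random walk matrix of a lossless expander we ask whether this reaction can be kept as small as the change itself, both measured in the $\ell_1$-norm.
The non-negative least absolute deviation (NNLAD) does not achieve this: on random left regular graphs it can amplify a change of one measurement exponentially in the sparsity.
Nevertheless, we prove that every sufficiently good lossless expander has a decoder that recovers all $S$-sparse signals exactly and is $(1+\epsilon)$-Lipschitz from $\ell_1$ to $\ell_1$ on the whole space of observations.
For fixed $\epsilon$ this requires the optimal number $\mathcal{O}(S\ln(\mathrm{e}N/S))$ of measurements, and the signals may have arbitrary signs.
The decoder is the fixed point of a contraction and can be approximated in polynomial time.
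We close with a consequence for contaminated pooled tests.
\end{abstract}

\section{Introduction}
Sparse signals can be recovered from few linear measurements $y=Ax+e$, even if the matrix $A\in\R^{M\times N}$ is itself sparse \cite{BGIKS08,FR13}.
Petersen, Bah and Jung \cite{PBJ20} showed that for non-negative signals this requires no tuning.
If $A$ is the random walk matrix of a $(2S,D,\theta)$-lossless expander with $\theta<\frac16$, and $x\geq0$, then every minimizer $x^\#$ of
\begin{align}\tag{NNLAD}
	\min_{z\geq 0}\norm{Az-y}
\end{align}
satisfies
\begin{align}\label{eq:PBJ}
	\norm{x-x^\#}\leq 2\frac{1-2\theta}{1-6\theta}\,d_1(x,\Sigma_S)+2\frac{3-2\theta}{1-6\theta}\norm{e},
\end{align}
where $d_1(x,\Sigma_S)$ is the $\ell_1$-distance of $x$ to the $S$-sparse vectors.
They apply this to pooled viral tests. There the noise is a sum $e=e^{pcr}+e^{con}$ of a reading error, which is present in every test, and a rare contamination.

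How much can the contamination alone change the result?
If everybody is tested individually, the answer is $\norm{e^{con}}$.
For pooled tests, \eqref{eq:PBJ} only gives a bound that also contains the reading errors of all tests and the tail of the signal.
A bound in terms of $\norm{e^{con}}$ alone is a Lipschitz condition on the decoder. This leads to the following question.
\begin{quote}
	\emph{Does a lossless expander have a decoder that is exact on sparse signals and is almost as insensitive to perturbations as individual testing, at every observation?}
\end{quote}

\subsection{Our Contribution}
We answer this question positively.
For every $\epsilon\in(0,1]$ and every sufficiently good lossless expander we construct a decoder $Q$ with
\begin{align*}
	Q(Ax)=x\quad\text{for all $S$-sparse }x,\qquad
	\norm{Q(y)-Q(y')}\leq(1+\epsilon)\norm{y-y'}\quad\text{for all }y,y'\in\R^M.
\end{align*}
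For fixed $\epsilon$ the number of measurements has the optimal order $S\ln(\mathrm{e}N/S)$, and $\epsilon=0$ is impossible with $M<N$.

The familiar decoders do not have this property.
We show that the Lipschitz constant of the NNLAD can be exponential in $S$, and that every exact decoder with $S$-sparse output has Lipschitz constant at least $S$.

The difficulty is that one measurement can be shared by many active columns. If each of them is estimated by a median, this measurement may decide all these medians at once.
We replace the median by a map $\Gamma$ that clips the residual and then divides each of its components among the adjacent columns.
The clipping levels and the shares solve submodular minimization problems, and averaging over the parameters of these problems makes them Lipschitz.
As a result, the correction step $z\mapsto z+\Gamma(y-Az)$ is a contraction, whether or not $y$ is close to the image of a sparse signal.

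The decoder uses nothing about the signal or the noise.
Like the thresholding decoders, and unlike the NNLAD, it does use the expansion parameters of the matrix.
Our numerical constants are large and have not been optimized.

\subsection{Relations to Other Works}
The closest work is by Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW22}. They require encoders and decoders in nonlinear approximation to be Lipschitz and discuss this requirement for compressed sensing.
Between Euclidean spaces, Kirszbraun's theorem extends the inverse of the encoder from the image of the sparse vectors to all observations without loss.
Outside of Hilbert spaces their general bounds lose a power of the dimension.
Kirszbraun's theorem fails for $\ell_1$, and the general extension theorem of \cite{JLS86} gives a constant $\mathcal{O}(M)$ in our setting.
We know of no published decoder whose $\ell_1$-Lipschitz constant is independent of the dimensions at the optimal number of measurements, even without a bound on its running time.

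The Lipschitz continuity of particular variational methods is studied in \cite{ANU22,BBH22,MWY24}, with constants that depend on the matrix or on the active set.
The guarantees for expanders in \cite{BGIKS08,IR08,BIR08,PBJ20} and for sparse Bernoulli matrices in \cite{Abd21} compare the estimate with the signal. They do not give a Lipschitz bound between two noisy observations.

Several ingredients of our proof are classical.
The iteration has the form of sparse matching pursuit \cite{BIR08} and of expander iterative hard thresholding (EIHT) \cite[Chapter~13]{FR13}, with a winsorized mean in place of the median.
Closing a set under heavily covered vertices is a standard argument for expanders, see for instance \cite{FMSSW07}.
The monotonicity of submodular minimizers is due to Topkis \cite{Top78}, and integration over level sets is the extension of Lov\'asz \cite{Lov83}.
That an order preserving map is controlled in $\ell_1$ by its total mass is the principle of Crandall and Tartar \cite{CT80}.
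Random parameters are used to make graph algorithms Lipschitz in \cite{KY23}, and together with submodularity in \cite{LVYZ24}.

\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$ and $|T|$ for the cardinality of a set $T$.
The indicator vector of $T$ is $\one_T$, and $\one_n$ is the $n$-th unit vector.
The space of vectors that vanish outside of $T$ is $\R^T$, and its non-negative orthant is $\R^T_+$.
Inequalities, the minimum $\wedge$, the maximum $\vee$ and the positive part $(\cdot)_+$ act componentwise.
The set of vectors in $\R^N$ with at most $S$ non-zero entries is $\Sigma_S$, and $d_1(x,\Sigma_S):=\min_{z\in\Sigma_S}\norm{x-z}$.

A matrix $A\in\{0,D^{-1}\}^{M\times N}$ with exactly $D$ non-zero entries in each column is the random walk matrix of a $D$-left regular bipartite graph, in short a $D$-LRBG.
Its columns $a_n$ sum to one, so that $\norm{Ax}\leq\norm{x}$.
We set $\Row(n):=\supp(a_n)$ and $\Row(T):=\bigcup_{n\in T}\Row(n)$.
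We call $A$ a $(K,D,\theta)$-lossless expander if
\begin{align*}
	|\Row(T)|\geq(1-\theta)D|T|\quad\text{for all }T\subset[N]\text{ with }|T|\leq K.
\end{align*}
For $K\leq N/2$ such matrices exist with $M\in\mathcal{O}(\theta^{-2}K\ln(\mathrm{e}N/K))$ \cite{BGIKS08}.
Moreover, for $\eta\in(0,\frac12)$ a uniformly drawn $D$-LRBG has this property with probability at least $1-\eta$ if
$D=\lceil\theta^{-1}\ln\frac{\mathrm{e}N}{\eta K}\rceil$ and $M\geq c_\theta K\ln\frac{\mathrm{e}N}{\eta K}$, where $c_\theta$ depends only on $\theta$ \cite[Section~13.2]{FR13}.

The \emph{common part} of two vectors $r,r'$ is the vector $r''$ whose $m$-th entry is the median of $0,r_m,r'_m$.
It arises from either vector by moving entries towards zero, and
\begin{align}\label{eq:common}
	\supp(r'')\subset\supp(r)\cap\supp(r'),\qquad\norm{r-r''}+\norm{r''-r'}=\norm{r-r'}.
\end{align}

\section{Main Results}
We first name the two requirements on a decoder.
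\begin{Definition}
	Let $A\in\R^{M\times N}$. A map $Q:\R^M\to\R^N$ is \emph{exact of order $S$} if $Q(Ax)=x$ for all $x\in\Sigma_S$.
	It is \emph{$L$-Lipschitz} if $\norm{Q(y)-Q(y')}\leq L\norm{y-y'}$ for all $y,y'\in\R^M$.
\end{Definition}

\begin{Theorem}[Lipschitz Decoding Guarantee]\label{thm:main}
	Let $S\in[N]$, $\epsilon\in(0,1]$ and $\delta:=\epsilon/1000$.
	Suppose that $A$ is a $(K,D,\theta)$-lossless expander with $\theta=\delta^3$ and $K\geq\delta^{-4}S$.
	Then the decoder $Q$ of Algorithm \ref{alg:decoder} is exact of order $S$ and $(1+\epsilon)$-Lipschitz.
\end{Theorem}
\begin{proof}
	See Subsection \ref{sub:main}.
\end{proof}
For non-negative signals one can use $Q(y)_+$ instead, since taking the positive part is $1$-Lipschitz.
A recovery guarantee of the usual kind follows at once.

\begin{Corollary}[Optimal Number of Measurements]\label{cor:main}
	There is an absolute constant $C$ with the following property. For all $S\in[N]$ and $\epsilon\in(0,1]$ there are a $D$-LRBG $A$ with
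	$M\leq C\epsilon^{-10}S\ln(\mathrm{e}N/S)$ rows and a $(1+\epsilon)$-Lipschitz decoder $Q$ such that
	\begin{align*}
		\norm{x-Q(y)}\leq(2+\epsilon)\,d_1(x,\Sigma_S)+(1+\epsilon)\norm{y-Ax}
		\quad\text{for all }x\in\R^N,\ y\in\R^M.
	\end{align*}
\end{Corollary}
\begin{proof}
	Let $\delta,\theta$ be as in Theorem \ref{thm:main} and $K:=\lceil\delta^{-4}S\rceil$.
	If $K>N/2$, take the identity for $A$ and $Q$.
	Otherwise take an expander with $\mathcal{O}(\theta^{-2}K\ln(\mathrm{e}N/K))$ rows and its decoder from Theorem \ref{thm:main}.
	For every $z\in\Sigma_S$ we get
	\begin{align*}
		\norm{x-Q(y)}\leq\norm{x-z}+\norm{Q(Az)-Q(y)}\leq(2+\epsilon)\norm{x-z}+(1+\epsilon)\norm{Ax-y}.
	\end{align*}
	It remains to minimize over $z$.
\end{proof}
In the language of \cite{CDPW22}, the stable manifold width of any compact $\mathcal{K}\subset\ell_1^N$ therefore satisfies
$\delta^*_{M,1+\epsilon}(\mathcal{K})_{\ell_1}\leq(2+\epsilon)\sup_{x\in\mathcal{K}}d_1(x,\Sigma_S)$ for this $M$, with a linear encoder.

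\subsection*{On the Optimality of the Guarantee}
Let $A$ be any real matrix whose columns have $\ell_1$-norm at most one, and let $Q$ be exact of order $S<N$ and $L$-Lipschitz.
Then $\norm{x-x'}\leq L\norm{Ax-Ax'}$ on $\Sigma_S$.
If $L\leq1$, this forces $\norm{a_n+a_j}=\norm{a_n-a_j}=2$ for $n\neq j$. The columns then have disjoint supports, and $M\geq N$.

For general $L$, take at least $(N/4S)^{S/2}$ sets $T$ of size $S$ whose pairwise intersections have fewer than $S/2$ elements \cite[Lemma~10.12]{FR13}.
The vectors $S^{-1}A\one_T$ lie in the $\ell_1$ unit ball and have pairwise distance at least $1/L$.
Comparing volumes gives $M\ln(1+2L)\geq\frac S2\ln\frac N{4S}$.
Thus the dependence of $M$ on $S$ and $N$ cannot be improved. We do not know the best dependence on $\epsilon$.

\subsection*{On the Lipschitz Constants of Other Decoders}
The NNLAD can be very sensitive even where its minimizer is unique and the noise is arbitrarily small.
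\begin{Proposition}[Sensitivity of the NNLAD]\label{prop:nnlad}
	Let $S\geq7$, $D\geq45\ln N$, $M\geq20SD$ and $N\geq M^3$, and let $A$ be a uniformly drawn $D$-LRBG.
	With probability at least $1-3/N$ there is a set $T$ of size $S$ with the following property.
	For every $x\geq0$ with support $T$, every neighborhood of $Ax$ contains observations $y,y'$ that differ in exactly one entry and have unique NNLAD minimizers $z,z'$ with
	\begin{align*}
		\norm{z-z'}\geq D\,2^{(S-7)/2}\norm{y-y'}.
	\end{align*}
\end{Proposition}
\begin{proof}
	See Subsection \ref{sub:nnlad}.
\end{proof}
For fixed $\epsilon$, $S=\lfloor N^{1/4}\rfloor$ and large $N$, one can choose $D\in\mathcal{O}(\ln N)$ and $M\in\mathcal{O}(S\ln N)$ such that Theorem \ref{thm:main} and Proposition \ref{prop:nnlad} apply to the same random matrix with high probability.

Decoders that end with a hard thresholding, such as the EIHT, meet a topological obstruction.
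\begin{Proposition}[Sensitivity of Sparse Outputs]\label{prop:sparse}
	Let $A$ be a $D$-LRBG and $S<N$. Suppose that $Q:\R^M\to\Sigma_S$ is $L$-Lipschitz and that $Q(Ax)=x$ for all non-negative $x\in\Sigma_S$. Then $L\geq S$.
\end{Proposition}
\begin{proof}
	Let $\Delta$ be the simplex of all $x\in\R_+^{[S+1]}$ with $\norm{x}=1$, and set $g(x):=(|Q(Ax)_n|)_{n\in[S+1]}$.
	The vector $g(x)$ always has a zero entry, and $g$ is the identity on the boundary of $\Delta$.
	If $g$ never vanished, $g/\norm{g}$ would be a retraction of $\Delta$ onto its boundary, which is impossible.
	Hence $g(x)=0$ for some $x\in\Delta$. Let $x'$ arise from $x$ by setting the smallest of its first $S+1$ entries to zero. Then
	$\frac S{S+1}\leq\norm{x'}\leq\norm{Q(Ax')-Q(Ax)}\leq\frac L{S+1}$.
\end{proof}
Table \ref{tab:comparison} collects these bounds.
\begin{table}[ht]
	\centering
	\begin{tabular}{l|l}
		Decoder & Lipschitz constant from $\ell_1$ to $\ell_1$\\\hline
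		NNLAD, in the setting of Proposition \ref{prop:nnlad} & at least $D\,2^{(S-7)/2}$\\
		any exact decoder with $S$-sparse output & at least $S$\\
		general extension theorem \cite{JLS86} & $\mathcal{O}(M)$\\
		Theorem \ref{thm:main} & at most $1+\epsilon$
	\end{tabular}
	\caption{\label{tab:comparison}Lipschitz constants of decoders for lossless expanders.}
\end{table}

\section{Decoding using a Fixed Point Method}\label{sec:method}
In this section and in Subsections \ref{sub:clip} to \ref{sub:time}, $A$ is a $(K,D,\theta)$-lossless expander with $\theta=\delta^3$ and $0<\delta\leq10^{-3}$.
All computations take place on a set of rows that the remaining columns hardly touch.
\begin{Definition}
	For $R\subset[M]$ let $\Col(R):=\{n\in[N]:\Row(n)\subset R\}$.
	We call $R$ \emph{closed} if $|\Col(R)|\leq K$ and $|\Row(n)\cap R|<2\theta D$ for all $n\notin\Col(R)$.
\end{Definition}
The intersection of two closed sets is closed. Note also that $A$ maps $\R^{\Col(R)}$ into $\R^R$.
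\begin{Lemma}\label{lem:closure}
	Every $R_0\subset[M]$ with $|R_0|<\theta KD$ is contained in a closed set, which can be found greedily.
\end{Lemma}
\begin{proof}
	Start with $R=R_0$ and $T=\emptyset$. As long as some $n\notin T$ has $|\Row(n)\cap R|\geq2\theta D$, add $n$ to $T$ and $\Row(n)$ to $R$.
	After $i\leq K$ steps we have $(1-\theta)Di\leq|R|\leq|R_0|+(1-2\theta)Di$, and hence $i<K$.
	So the process stops with $|T|<K$, and then $T=\Col(R)$.
\end{proof}
Fix a closed set $R$. We define the map $\Gamma:\R^R\to\R^{\Col(R)}$ in two steps.
The appendix shows that the minimizers below are well defined.

\subsection*{Clipping the Residual}
For $B\subset R$ and $s\in[\delta^2/2,\delta]$ let $U(B,s)$ be the largest minimizer, with respect to inclusion, of
\begin{align}\label{eq:f}
	f_{B,s}(U):=|B\cup\Row(U)|-(1-s)D|U|\quad\text{over }U\subset\Col(R),
\end{align}
and let $J(B,s):=B\cap\Row(U(B,s))$.
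Let $\mu$ be the probability measure on $[\delta^2,\delta]$ with density $s^{-2}/(\delta^{-2}-\delta^{-1})$, and let $\nu$ be uniform on $[\delta^2/2,\delta^2]$.
For $r\in\R^R$ with level sets $B_t:=\{m:|r_m|>t\}$ we define the clipped vector and the scales by
\begin{align}\label{eq:clip}
	\clip(r)_m:=\sgn(r_m)\int_0^\infty\E_{s\sim\mu}\big(\one_{J(B_t,s)}\big)_m\,dt,
	\qquad
	b(r):=D\int_0^\infty\E_{s\sim\nu}\one_{U(B_t,s)}\,dt.
\end{align}
As an illustration, suppose that the columns have disjoint supports. Then the entries of $r$ on $\Row(n)$ are cut off at their $\lceil sD\rceil$-th largest modulus, and the result is averaged over $s$.

\subsection*{Sharing the Residual}
For $p\in\R_+^{\Col(R)}$ let
\begin{align}\label{eq:E}
	q_m(p):=\Big(\sum_nA_{mn}^2p_n^2\Big)^{1/2},\qquad
	F_c(p):=\sum_mq_m(p)-(1-c)\norm{p},\qquad
	V_{mn}(p):=\frac{A_{mn}^2p_n^2}{q_m(p)^2},
\end{align}
where $V_{mn}(p):=0$ if $q_m(p)=0$. The number $V_{mn}(p)$ is the share of row $m$ that goes to column $n$.
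For $b\in\R_+^{\Col(R)}$ and $c\in[3\theta,6\theta]$ let $p(b,c)$ be the minimizer of $F_c$ over all $p\in\R^{\Col(R)}$ with $p\geq b$.
With $c$ uniform on $[3\theta,6\theta]$ we set
\begin{align*}
	W(b):=\E_cV(p(b,c))\qquad\text{and}\qquad\Gamma(r):=W(b(r))^T\clip(r).
\end{align*}

The following proposition is the core of the paper. Around every residual $r$, the map $\Gamma$ behaves like a left inverse of $A$ with norm close to one.
\begin{Proposition}[Approximate Inverse]\label{prop:gamma}
	The vector $\Gamma(r)$ is the same for all closed sets $R\supset\supp(r)$, and $\Gamma(0)=0$.
	If $R$ is closed, $r,r'\in\R^R$ and $h\in\R^{\Col(R)}$, then
	\begin{align}
		\norm{\Gamma(r')-\Gamma(r)}&\leq(1+200\delta)\norm{r'-r},\label{eq:G1}\\
		\norm{\Gamma(r+Ah)-\Gamma(r)-h}&\leq200\delta\norm{h}.\label{eq:G2}
	\end{align}
\end{Proposition}
\begin{proof}
	See Subsection \ref{sub:main}.
\end{proof}

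\subsection*{The Iteration}
A general observation is not supported on a closed set, so we first make it sparse.
Let $y^*_k$ be the $k$-th largest modulus of $y$, with $y^*_k:=0$ for $k>M$. With $k_0:=SD$ and $k_1:=\lceil SD/\delta\rceil$ we define the averaged soft thresholding
\begin{align}\label{eq:H}
	H(y)_m:=\frac{\sgn(y_m)}{k_1-k_0}\sum_{k=k_0}^{k_1-1}\big(|y_m|-y^*_{k+1}\big)_+.
\end{align}
\begin{Algorithm}[Lipschitz Decoder]\label{alg:decoder}
	Let $K\geq\delta^{-4}S$. Given $y\in\R^M$, do the following.
	\begin{enumerate}
		\item Set $v:=H(y)$ and find a closed set $R\supset\supp(v)$ by Lemma \ref{lem:closure}.
		\item Set $z^0:=0$ and $z^{k+1}:=z^k+\Gamma(v-Az^k)$ for $k\geq0$.
		\item Return $Q(y):=\lim_{k\to\infty}z^k$.
	\end{enumerate}
\end{Algorithm}
By \eqref{eq:G2}, every iteration divides the distance to the limit by at least five, for every observation.
\begin{Proposition}[Decoding Complexity]\label{prop:time}
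	For rational $y$, $\delta$ and $\tau\in(0,1)$, a vector $z$ with $\norm{z-Q(y)}\leq\tau\norm{y}$ can be computed deterministically in time polynomial in the input length, $1/\delta$ and $1/\tau$.
\end{Proposition}
\begin{proof}
	See Subsection \ref{sub:time}.
\end{proof}

\section{Application for Viral Detection}
In the pooling model of \cite{PBJ20}, $x_n\geq0$ is the viral load of person $n$, and $A_{mn}$ is the fraction of the specimen of this person that enters test $m$.
The readings are $y=Ax+e^{pcr}+e^{con}$.
Let $A$ and $Q$ be as in Theorem \ref{thm:main}, and suppose that the laboratory reports $Q(y)_+$. Then
\begin{align*}
	\norm{Q(Ax+e^{pcr}+e^{con})_+-Q(Ax+e^{pcr})_+}\leq(1+\epsilon)\norm{e^{con}}.
\end{align*}
This holds for all reading errors, and also if far more than $S$ persons are infected.
In particular, the contamination changes at most $(1+\epsilon)\norm{e^{con}}/t$ reports by $t$ or more.
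In the same way, changing the load of one person by $t$ changes all reports together by at most $(1+\epsilon)t$.
Individual testing has these properties with $\epsilon=0$ and needs $N$ tests.
So the reduction to $\mathcal{O}(S\ln(\mathrm{e}N/S))$ tests costs arbitrarily little sensitivity in principle, although our constants are too large for practical pool sizes.

\section{Appendix}
\subsection{Proof of the Clipping Estimates}\label{sub:clip}
We begin with the sets in \eqref{eq:f}. Throughout, $s\in[\delta^2/2,\delta]$, so that $3\theta\leq s\leq\frac12$.
\begin{Lemma}\label{lem:sets}
	Let $R$ be closed and $B\subset B'\subset R$.
	\begin{itemize}
		\item[(1)] The largest minimizer exists, and $U(B,s)\subset U(B',s')$ whenever $s\geq s'$.
		\item[(2)] The set $U(B,s)$ is the same for all closed sets $R\supset B$, and $U(\emptyset,s)=\emptyset$.
		\item[(3)] If $n\in\Col(R)$ and $|\Row(n)\cap B|\geq sD$, then $n\in U(B,s)$.
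		\item[(4)] We have $J(B,s)\subset J(B',s)$ and
		\begin{align*}
			D\,\E_{s\sim\nu}|U(B',s)\setminus U(B,s)|\leq\frac2{\delta^2}|B'\setminus B|,\qquad
			\E_{s\sim\mu}|J(B',s)\setminus J(B,s)|\leq\frac1{1-\delta}|B'\setminus B|.
		\end{align*}
	\end{itemize}
\end{Lemma}
\begin{proof}
	(1) For $U,U'\subset\Col(R)$ let $X:=B\cup\Row(U)$ and $X':=B'\cup\Row(U')$.
	Then $B\cup\Row(U\cap U')\subset X\cap X'$ and $B'\cup\Row(U\cup U')=X\cup X'$. Hence
	\begin{align*}
		f_{B,s}(U\cap U')+f_{B',s'}(U\cup U')\leq f_{B,s}(U)+f_{B',s'}(U')-(s-s')D|U\setminus U'|.
	\end{align*}
	If $s\geq s'$, $U$ minimizes $f_{B,s}$ and $U'$ minimizes $f_{B',s'}$, it follows that $U\cup U'$ minimizes $f_{B',s'}$.
	For $(B,s)=(B',s')$ this gives the existence, and in general it gives the inclusion.

	(2) Since closed sets are stable under intersection, it suffices to compare closed sets $R\subset R'$.
	Let $U\subset\Col(R')$ and suppose that $X:=U\setminus\Col(R)$ is not empty. We have $|X|\leq K$ and $B\cup\Row(U\setminus X)\subset R$, so that
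	\begin{align*}
		f_{B,s}(U)-f_{B,s}(U\setminus X)\geq|\Row(X)\setminus R|-(1-s)D|X|>(s-3\theta)D|X|\geq0.
	\end{align*}
	Thus all minimizers over $\Col(R')$ lie in $\Col(R)$. The last claim follows from $f_{\emptyset,s}(U)\geq(s-\theta)D|U|$.

	(3) Adding such an $n$ to a set that does not contain it changes $f_{B,s}$ by at most $sD-|\Row(n)\cap B|\leq0$.

	(4) The inclusion follows from (1). Abbreviate the four sets by $U,U',J,J'$ and let $\varphi(B,s):=\min f_{B,s}$.
	As a function of $s$ this is a minimum of finitely many affine functions, with derivative $D|U(B,s)|$ at all but finitely many points.
	Therefore $g(s):=\varphi(B',s)-\varphi(B,s)$ is continuous and piecewise affine, and
	\begin{align*}
		0\leq g(s)\leq|B'\setminus B|,\qquad g'(s)=D|U'\setminus U|\quad\text{almost everywhere}.
	\end{align*}
	Integrating $g'$ over $[\delta^2/2,\delta^2]$ gives the first bound. For the second we write
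	\begin{align*}
		|J|=|B|+|\Row(U)|-|B\cup\Row(U)|=|B|-\varphi(B,s)+|\Row(U)|-(1-s)D|U|,
	\end{align*}
	and likewise for $J'$. Since $|\Row(U')|-|\Row(U)|\leq D|U'\setminus U|$, we obtain
	\begin{align*}
		|J'\setminus J|\leq|B'\setminus B|+sg'(s)-g(s)\quad\text{almost everywhere}.
	\end{align*}
	The density of $\mu$ turns the last two terms into the derivative of $g(s)/s$. Thus
	\begin{align*}
		\E_{s\sim\mu}\big(sg'(s)-g(s)\big)
		=\frac{g(\delta)\delta^{-1}-g(\delta^2)\delta^{-2}}{\delta^{-2}-\delta^{-1}}
		\leq\frac\delta{1-\delta}|B'\setminus B|,
	\end{align*}
	which gives the second bound.
\end{proof}
Next we pass from sets to vectors.
\begin{Lemma}[Clipping]\label{lem:clip}
	Let $R$ be closed, $r,r'\in\R^R$, $n\in\Col(R)$ and $\alpha\in\R$. Then the following statements hold.
	\begin{itemize}
		\item[(1)] $|\clip(r)_m|\leq\max_jA_{mj}b(r)_j$ for all $m$.
		\item[(2)] If $|\Row(n)\cap\supp(r)|\geq D/2$, then $b(r)_n>0$.
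		\item[(3)] $\norm{b(r')-b(r)}\leq2\delta^{-2}\norm{r'-r}$ and $\norm{\clip(r')-\clip(r)}\leq(1-\delta)^{-1}\norm{r'-r}$.
		\item[(4)] $\norm{\clip(r+\alpha a_n)-\clip(r)-\alpha a_n}\leq4\delta|\alpha|$.
	\end{itemize}
\end{Lemma}
\begin{proof}
	(1) By Lemma \ref{lem:sets}(1), the set $\{t\geq0:j\in U(B_t,\delta^2)\}$ is empty or an interval starting at zero. Call its length $t_j$.
	Since $\nu$ is supported on $s\leq\delta^2$, we have $b(r)_j\geq Dt_j$.
	Since $\mu$ is supported on $s\geq\delta^2$, the number $|\clip(r)_m|$ is at most the length of $\{t\geq0:m\in\Row(U(B_t,\delta^2))\}$. This length is $\max_jDA_{mj}t_j$.

	(2) For small $t>0$ we have $B_t=\supp(r)$, and Lemma \ref{lem:sets}(3) applies.

	(3) By \eqref{eq:common} we may assume that $r$ arises from $r'$ by moving entries towards zero.
	Then the signs are compatible, the level sets satisfy $B_t\subset B'_t$, and $\int_0^\infty|B'_t\setminus B_t|\,dt=\norm{r'-r}$.
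	Now integrate Lemma \ref{lem:sets}(4) over $t$.

	(4) The hyperplanes $r_m=0$ and $r_m=\pm r_i$ for $m\neq i$ divide $\R^R$ into open cones, and $\clip$ is linear on each of them.
	Fix such a cone and $m\in\Row(n)$. Let $B:=\{i:|r_i|>|r_m|\}$ and $B':=B\cup\{m\}$.
	By \eqref{eq:clip}, the partial derivative $d^m$ of $\clip$ with respect to $r_m$ has the entries
	\begin{align*}
		d^m_i=\sgn(r_i)\sgn(r_m)\,\mu\big(\{s:i\in J(B',s)\setminus J(B,s)\}\big).
	\end{align*}
	Hence $0\leq d^m_m\leq1$, and $\norm{d^m}\leq(1-\delta)^{-1}$ by Lemma \ref{lem:sets}(4). It follows that
	\begin{align*}
		\norm{d^m-\one_m}\leq2(1-d^m_m)+\frac\delta{1-\delta}.
	\end{align*}
	If $|B'\cap\Row(n)|\geq\delta D$, then $n\in U(B',s)$ for all $s$ by Lemma \ref{lem:sets}(3), and so $d^m_m=1$.
	The number $|B'\cap\Row(n)|$ is the rank of $|r_m|$ within $\Row(n)$, so this condition fails for fewer than $\delta D$ rows $m\in\Row(n)$.
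	The derivative of $\clip$ in direction $a_n$ is the mean of the $d^m$ over $\Row(n)$. It therefore differs from $a_n$ by at most $2\delta+\frac\delta{1-\delta}\leq4\delta$.

	If $r$ lies on none of the hyperplanes, the segment from $r$ to $r+\alpha a_n$ meets them in finitely many points, and the claim follows by integration.
	It extends to all $r$ because $\clip$ is continuous by (3).
\end{proof}

\subsection{Proof of the Sharing Estimates}\label{sub:share}
The argument for \eqref{eq:E} follows the same pattern. We first prove monotonicity and then integrate the derivative of the optimal value.
\begin{Lemma}\label{lem:weights}
	Let $R$ be closed, $b,b'\in\R_+^{\Col(R)}$ with $b\leq b'$, and $c,c'\in[3\theta,6\theta]$.
	\begin{itemize}
		\item[(1)] The minimizer $p(b,c)$ exists and is unique, and $\norm{p(b,c)}\leq\frac32\norm{b}$. If $c\geq c'$, then $p(b,c)\leq p(b',c')$.
		\item[(2)] The vector $p(b,c)$ is the same for all closed sets $R$ with $\supp(b)\subset\Col(R)$.
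		\item[(3)] For $p=p(b,c)$ and every $n\in\Col(R)$ we have $\sum_{m:\,q_m(p)>0}A_{mn}(1-V_{mn}(p))\leq2c$.
		\item[(4)] $\E_c\norm{p(b',c)-p(b,c)}\leq2\norm{b'-b}$.
	\end{itemize}
\end{Lemma}
\begin{proof}
	(1) For $p\in\R_+^{\Col(R)}$ the expansion property gives
	\begin{align}\label{eq:layer}
		\norm{p}\geq\sum_mq_m(p)\geq\sum_m\max_nA_{mn}p_n=\frac1D\int_0^\infty|\Row(\{n:p_n>t\})|\,dt\geq(1-\theta)\norm{p}.
	\end{align}
	Hence $(c-\theta)\norm{p}\leq F_c(p)\leq c\norm{p}$. So a minimizer exists, and comparison with $b$ bounds its norm by $\frac c{c-\theta}\norm{b}\leq\frac32\norm{b}$.

	For $p,p'\geq0$ we have $q_m(p\wedge p')^2+q_m(p\vee p')^2=q_m(p)^2+q_m(p')^2$, and the first of these four squares is the smallest.
	Concavity of the square root yields $q_m(p\wedge p')+q_m(p\vee p')\leq q_m(p)+q_m(p')$. Therefore
	\begin{align}\label{eq:submodular}
		F_c(p\wedge p')+F_{c'}(p\vee p')\leq F_c(p)+F_{c'}(p')-(c-c')\norm{(p-p')_+}.
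	\end{align}
	In particular, the minimum and the maximum of two minimizers are minimizers.
	For uniqueness it thus suffices to consider two minimizers $p\leq p'$.
	The convex function $F_c$ is constant between them, so every $q_m$ is affine there.
	By the equality case of the Euclidean triangle inequality, $(A_{mn}p_n)_n$ is a multiple of $(A_{mn}p'_n)_n$ with a factor in $[0,1]$.
	Hence $q_m(p')-q_m(p)=q_m(p'-p)$ for all $m$. This gives $0=F_c(p'-p)\geq(c-\theta)\norm{p'-p}$, so $p=p'$.

	Finally, let $p=p(b,c)$ and $p'=p(b',c')$ with $c\geq c'$. Since $p\wedge p'\geq b$ and $p\vee p'\geq b'$, \eqref{eq:submodular} shows that $p\wedge p'$ is a minimizer for $(b,c)$. Thus $p\leq p'$.

	(2) Again it suffices to compare closed sets $R\subset R'$. Let $p\geq b$ be supported on $\Col(R')$, and let $d$ be its part outside of $\Col(R)$.
	For $m\in R$ we have $q_m(p)\geq q_m(p-d)$. For $m\notin R$ we have $q_m(p)=q_m(d)$ and $q_m(p-d)=0$.
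	If $d\neq0$, then $\sum_{m\in R}q_m(d)\leq\sum_{m\in R}(Ad)_m<2\theta\norm{d}$. With \eqref{eq:layer} we get
	\begin{align*}
		F_c(p)-F_c(p-d)\geq\sum_{m\notin R}q_m(d)-(1-c)\norm{d}>(c-3\theta)\norm{d}\geq0.
	\end{align*}
	Since $p-d\geq b$, the minimizer has $d=0$.

	(3) Increasing $p_n$ preserves feasibility, so the right derivative of $F_c$ in direction $\one_n$ is non-negative.
	The right derivative of $q_m$ is $A_{mn}V_{mn}(p)^{1/2}$ if $q_m(p)>0$, and $A_{mn}$ otherwise.
	Using $\sum_mA_{mn}=1$ we obtain $\sum_{m:\,q_m(p)>0}A_{mn}(1-V_{mn}(p)^{1/2})\leq c$. Now use $1-u^2\leq2(1-u)$.

	(4) Let $\psi(b,c)$ be the optimal value. It is an infimum of affine functions of $c$, hence concave, and $\norm{p(b,c)}$ is a supergradient at $c$. Thus
	\begin{align*}
		\psi(b,6\theta)-\psi(b,3\theta)=\int_{3\theta}^{6\theta}\norm{p(b,c)}\,dc.
	\end{align*}
	Let $g(c):=\psi(b',c)-\psi(b,c)\geq0$. The vector $p(b,c)+b'-b$ is feasible for $b'$ and $F_c$ is subadditive, so that $g(c)\leq F_c(b'-b)\leq c\norm{b'-b}$.
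	By the monotonicity in (1),
	\begin{align*}
		\int_{3\theta}^{6\theta}\norm{p(b',c)-p(b,c)}\,dc
		=\int_{3\theta}^{6\theta}\big(\norm{p(b',c)}-\norm{p(b,c)}\big)\,dc
		=g(6\theta)-g(3\theta)\leq6\theta\norm{b'-b}.
	\end{align*}
	Division by $3\theta$ proves the claim.
\end{proof}
By statement (3), every active column receives almost all of its rows. Because of this, the shares react to the scales only with a factor of order $\theta$.
\begin{Lemma}[Sharing]\label{lem:share}
	Let $R$ be closed, $b,b'\in\R_+^{\Col(R)}$ with $b\leq b'$, and $u\in\R^M$.
	\begin{itemize}
		\item[(1)] $W(b)^Tu\in\R^{\Col(R)}$ and $\norm{W(b)^Tu}\leq\norm{u}$.
		\item[(2)] If $b_n>0$, then $\norm{W(b)^Ta_n-\one_n}\leq24\theta$.
		\item[(3)] If $|u_m|\leq\max_jA_{mj}b_j$ for all $m$, then $\norm{(W(b')-W(b))^Tu}\leq96\theta\norm{b'-b}$.
	\end{itemize}
\end{Lemma}
\begin{proof}
	Let $V_m(p)\in\R^{\Col(R)}$ be the $m$-th row of $V(p)$. It is a probability vector if $q_m(p)>0$, and zero otherwise. This proves (1).
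	If $q_m(p)>0$, we also get
	\begin{align}\label{eq:row}
		\norm{\one_n-V_m(p)}=2(1-V_{mn}(p)).
	\end{align}
	If $b_n>0$ and $p=p(b,c)$, then $q_m(p)>0$ on $\Row(n)$.
	Since $V(p)^Ta_n-\one_n=\sum_mA_{mn}(V_m(p)-\one_n)$, Lemma \ref{lem:weights}(3) and \eqref{eq:row} bound its norm by $4c\leq24\theta$. Averaging over $c$ gives (2).

	For (3), first let $0\leq p\leq p'$ be arbitrary and $q_m(p)>0$. Set $t_n:=A_{mn}^2(p_n'^2-p_n^2)/q_m(p')^2$.
	Then $q_m(p)^2/q_m(p')^2=1-\sum_nt_n$, and therefore
	\begin{align*}
		V_m(p')-V_m(p)=\sum_nt_n\big(\one_n-V_m(p)\big).
	\end{align*}
	From $A_{mn}(p'_n+p_n)\leq2q_m(p')$ and $q_m(p)\leq q_m(p')$ we get $0\leq q_m(p)t_n\leq2A_{mn}(p'_n-p_n)$.
	If $p\geq b$, then $|u_m|\leq q_m(p)$ for all $m$. Together with \eqref{eq:row} this yields
	\begin{align}\label{eq:variation}
		\norm{(V(p')-V(p))^Tu}\leq4\sum_n(p'_n-p_n)\sum_{m:\,q_m(p)>0}A_{mn}(1-V_{mn}(p))
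		\quad\text{for all }b\leq p\leq p'.
	\end{align}
	Now take $p=p(b,c)$ and $p'=p(b',c)$. By Lemma \ref{lem:weights}(3) the right hand side is at most $8c\norm{p'-p}\leq48\theta\norm{p'-p}$.
	Averaging over $c$ and applying Lemma \ref{lem:weights}(4) gives (3).
\end{proof}

\subsection{Proof of the Lipschitz Decoding Guarantee}\label{sub:main}
We combine the two steps.
\begin{proof}[Proof of Proposition \ref{prop:gamma}]
	The independence of $R$ follows from Lemma \ref{lem:sets}(2) and Lemma \ref{lem:weights}(2). Further, $\clip(0)=0$ gives $\Gamma(0)=0$.

	Let $b:=b(r)$, $b':=b(r')$ and $\widehat W:=W(b\vee b')$. Then
	\begin{align*}
		\Gamma(r')-\Gamma(r)-\widehat W^T\big(\clip(r')-\clip(r)\big)
		=\big(\widehat W-W(b)\big)^T\clip(r)-\big(\widehat W-W(b')\big)^T\clip(r').
	\end{align*}
	By Lemma \ref{lem:clip}(1) we can apply Lemma \ref{lem:share}(3) to both terms on the right.
	Since $\norm{b\vee b'-b}+\norm{b\vee b'-b'}=\norm{b'-b}$, Lemma \ref{lem:clip}(3) and $\theta=\delta^3$ give
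	\begin{align}\label{eq:freeze}
		\norm{\Gamma(r')-\Gamma(r)-\widehat W^T\big(\clip(r')-\clip(r)\big)}\leq96\theta\norm{b'-b}\leq192\delta\norm{r'-r}.
	\end{align}
	With Lemma \ref{lem:share}(1) and Lemma \ref{lem:clip}(3) we obtain \eqref{eq:G1}, because $(1-\delta)^{-1}+192\delta\leq1+200\delta$.

	For \eqref{eq:G2} we add the entries of $h$ one at a time. It thus suffices to treat $r'=r+\alpha a_n$ with $n\in\Col(R)$ and $\alpha\neq0$.
	Every row in $\Row(n)$ lies in $\supp(r)$ or in $\supp(r')$. Hence $(b\vee b')_n>0$ by Lemma \ref{lem:clip}(2).
	Now \eqref{eq:freeze}, Lemma \ref{lem:clip}(4) and Lemma \ref{lem:share}(1),(2) yield
	\begin{align*}
		\norm{\Gamma(r')-\Gamma(r)-\alpha\one_n}
		&\leq192\delta|\alpha|+\norm{\clip(r')-\clip(r)-\alpha a_n}+|\alpha|\norm{\widehat W^Ta_n-\one_n}\\
		&\leq(192\delta+4\delta+24\theta)|\alpha|\leq200\delta|\alpha|.\qedhere
	\end{align*}
\end{proof}
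The last ingredient is the thresholding \eqref{eq:H}.
\begin{Lemma}\label{lem:H}
	The map $H$ is $(1-\delta)^{-1}$-Lipschitz. The vector $H(y)$ has fewer than $SD/\delta$ non-zero entries, and $H(y)=y$ if $y$ has at most $SD$ non-zero entries.
\end{Lemma}
\begin{proof}
	The support of $H(y)$ lies in $\{m:|y_m|>y^*_{k_1}\}$, which has at most $k_1-1<SD/\delta$ elements.
	If $y$ has at most $k_0$ non-zero entries, all thresholds vanish.

	The map $H$ is continuous and piecewise linear. So it suffices to bound the $\ell_1$-norms of its partial derivatives at points with distinct non-zero moduli.
	Let $|y_m|=y^*_i$. The derivative of the $k$-th soft thresholding with respect to $y_m$ has norm $1$ if $i\leq k$, norm $k$ if $i=k+1$, and norm $0$ otherwise.
	The sum of these norms over $k$ is $k_1-k_0$ for $i\leq k_0$, it is $(k_1-i)+(i-1)$ for $k_0<i\leq k_1$, and it is zero for $i>k_1$.
	Hence the Lipschitz constant is at most $k_1/(k_1-k_0)\leq(1-\delta)^{-1}$.
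\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
	Call $v\in\R^M$ admissible if it has fewer than $SD/\delta$ non-zero entries.
	Since $SD/\delta\leq\theta KD$, Lemma \ref{lem:closure} then provides a closed set $R\supset\supp(v)$.
	The map $z\mapsto z+\Gamma(v-Az)$ sends $\R^{\Col(R)}$ to itself, and by \eqref{eq:G2} it is a contraction with factor $200\delta=\epsilon/5$.
	Let $Z(v)$ be its unique fixed point. As the limit of the iteration started at zero, it does not depend on $R$.
	By Lemma \ref{lem:H} the decoder $Q=Z\circ H$ is defined on all of $\R^M$.

	Let $x\in\Sigma_S$. Then $H(Ax)=Ax$, and Lemma \ref{lem:closure} gives a closed set $R\supset\Row(\supp(x))$.
	We have $x\in\R^{\Col(R)}$ and $\Gamma(Ax-Ax)=0$. Hence $x$ is the fixed point, and $Q(Ax)=x$.

	Now let $v,v'$ be admissible and supported on the same closed set. For $z:=Z(v)$ and $z':=Z(v')$ we have
	\begin{align*}
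		z'-z=\big(z'-z+\Gamma(v'-Az')-\Gamma(v'-Az)\big)+\big(\Gamma(v'-Az)-\Gamma(v-Az)\big).
	\end{align*}
	By \eqref{eq:G2} and \eqref{eq:G1} this gives $\norm{z'-z}\leq\frac\epsilon5\norm{z'-z}+(1+\frac\epsilon5)\norm{v'-v}$, that is
	\begin{align*}
		\norm{Z(v')-Z(v)}\leq\frac{1+\epsilon/5}{1-\epsilon/5}\norm{v'-v}.
	\end{align*}
	The common part of two arbitrary admissible vectors is admissible and shares a closed set with each of them.
	By \eqref{eq:common} the last bound therefore holds for all admissible $v,v'$.
	With Lemma \ref{lem:H}, the Lipschitz constant of $Q$ is at most
	\begin{equation*}
		\frac{1+\epsilon/5}{(1-\epsilon/5)(1-\epsilon/1000)}\leq1+\epsilon.\qedhere
	\end{equation*}
\end{proof}

\subsection{Proof of the Complexity Bound}\label{sub:time}
We use two standard facts from \cite{GLS88}. A submodular set function can be minimized in polynomial time, and a convex Lipschitz function can be minimized over a box to any prescribed accuracy in polynomial time.
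\begin{proof}[Proof of Proposition \ref{prop:time}]
	The vector $v=H(y)$ and the set $R$ are found by sorting and by Lemma \ref{lem:closure}.
	Let $r\in\R^R$. For each of its at most $M$ non-empty level sets $B$, the set $U(B,s)$ can change only where $s$ is a fraction with denominator at most $DN$.
	Between these points all minimizers of the submodular function $f_{B,s}$ have the same size, so there is only one.
	Hence $b:=b(r)$ and $u:=\clip(r)$ can be computed exactly in polynomial time. If $b=0$, then $u=0$ and $\Gamma(r)=0$.

	Otherwise divide $[3\theta,6\theta]$ into $I$ intervals of length $2\ell$.
	For an interval with midpoint $c$, compute a feasible $\tilde p$ with $F_c(\tilde p)\leq\psi(b,c)+\ell\norm{b}/I$.
	By Lemma \ref{lem:weights}(1) the search can be restricted to a box.
	Let $p^-:=p(b,c-\ell)\geq p^+:=p(b,c+\ell)$.
	Applying \eqref{eq:submodular} to the pairs $(\tilde p,p^-)$ and $(p^+,\tilde p)$ gives
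	\begin{align*}
		\norm{(\tilde p-p^-)_+}\leq\norm{b}/I\qquad\text{and}\qquad\norm{(p^+-\tilde p)_+}\leq\norm{b}/I.
	\end{align*}
	Thus $\norm{\tilde p-p(b,c')}\leq\norm{p^-}-\norm{p^+}+2\norm{b}/I$ for every $c'$ in this interval.
	For any feasible $p$, two applications of \eqref{eq:variation} with $p'=p\vee\tilde p$ give $\norm{(V(\tilde p)-V(p))^Tu}\leq4\norm{\tilde p-p}$.
	Over all intervals, the differences $\norm{p^-}-\norm{p^+}$ sum to at most $\frac32\norm{b}$.
	So the mean of the $I$ vectors $V(\tilde p)^Tu$ differs from $\Gamma(r)$ by at most $14\norm{b}/I\leq28\delta^{-2}\norm{r}/I$.

	With $I\in\mathcal{O}(\delta^{-2}\tau^{-1})$ we can therefore evaluate $\Gamma(r)$ within $\R^{\Col(R)}$ up to an error of $\frac\tau{10}\norm{r}$. We round each iterate with a further error of at most $\frac\tau{10}\norm{y}$.
	Since $\norm{v-AQ(y)}\leq3\norm{y}$, the distances $\xi_k$ of the inexact iterates to $Q(y)$ satisfy
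	$\xi_{k+1}\leq\frac3{10}\xi_k+\frac{4}{10}\tau\norm{y}$ and $\xi_0\leq2\norm{y}$.
	Hence $\mathcal{O}(\ln(2/\tau))$ iterations suffice.
\end{proof}

\subsection{Proof of the Sensitivity of the NNLAD}\label{sub:nnlad}
We find a badly conditioned $S\times S$ submatrix, and then an observation at which the NNLAD has to invert it.
\begin{proof}[Proof of Proposition \ref{prop:nnlad}]
	Let $G_i:=[4]\setminus\{i\}$ for $i\leq4$ and $G_i:=\{i-3,i-1,i\}$ for $5\leq i\leq S$.
	The matrix $G\in\{0,1\}^{S\times S}$ with columns $\one_{G_i}$ is block upper triangular with invertible diagonal blocks.
	Let $h:=G^{-1}\one_S$ and $\lambda_k:=(-1)^kh_{S-k}$, with $\lambda_k:=0$ for $k<0$.
	The rows $5,\dots,S$ of $Gh=\one_S$ read $\lambda_0=1$ and $\lambda_k=\lambda_{k-1}+\lambda_{k-3}$ for $1\leq k\leq S-5$.
	By induction $\lambda_k\geq2^{(k-2)/2}$ in this range, and so $\norm{h}\geq2^{(S-7)/2}$.

	Call $\Row(n)\cap[S]$ the trace of column $n$. It equals a given $G_i$ with probability at least $(\frac{D-2}M)^3(1-\frac{SD}M)\geq D/M^3$.
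	Hence all $G_i$ occur as traces, except with probability $S\mathrm{e}^{-D}\leq1/N$.
	Let $T$ consist of the first column with trace $G_i$ for each $i$, and regard $h$ as an element of $\R^T$.

	By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, a uniform subset of a given size at most $D$ has more than $D/5$ elements in a fixed set of density at most $\frac1{20}$ with probability at most $\mathrm{e}^{-0.045D}\leq N^{-2}$.
	We apply this twice for each column $n$. First we apply it to $\Row(n)$ and the set $[S]$.
	Then we condition on all traces and on the columns in $T\setminus\{n\}$. The set $\Row(n)\setminus[S]$ is still uniform in $[M]\setminus[S]$, where $\Row(T\setminus\{n\})$ has density at most $\frac{S(D-3)}{M-S}\leq\frac1{20}$.
	In total, with probability at least $1-3/N$ the set $T$ exists and
	\begin{align}\label{eq:private}
		P_n:=\Row(n)\setminus\big([S]\cup\Row(T\setminus\{n\})\big)\quad\text{satisfies}\quad|P_n|\geq\tfrac35D\quad\text{for all }n\in[N].
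	\end{align}

	On this event we build a dual vector $w\in[-1,1]^M$. Let $\beta:=0$ if $D$ is odd and $\beta:=\frac13$ if $D$ is even.
	Set $w_m:=\beta$ on $[S]$, and $w_m:=1$ outside of $[S]\cup\bigcup_{n\in T}P_n$.
	For $n\in T$ the entries of $w$ on $\Row(n)\setminus P_n$ sum to $D-3+3\beta-|P_n|$. This is an integer in $[0,|P_n|]$ with the parity of $|P_n|$.
	The sets $P_n$ for $n\in T$ are disjoint, so we can choose $w_m\in\{-1,1\}$ on them such that $(A^Tw)_n=0$ for all $n\in T$.
	For $n\notin T$ we have $w=1$ on $P_n$, and \eqref{eq:private} gives $(A^Tw)_n\geq\frac15$.
	Consequently, for all $y$ and all $z\geq0$,
	\begin{align}\label{eq:dual}
		\norm{Az-y}\geq\langle w,Az-y\rangle\geq-\langle w,y\rangle.
	\end{align}
	Equality holds throughout if and only if $z\in\R^T$, $(Az-y)_m=0$ for $m\in[S]$, and $w_m(Az-y)_m\geq0$ for $m\notin[S]$.
	Since $G$ is invertible, at most one $z$ satisfies these conditions. If some $z\geq0$ does, it is the unique NNLAD minimizer.

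	Let $x\geq0$ have support $T$. For $\alpha,\alpha'>0$ set
	\begin{align*}
		y:=Ax-\alpha\sum_{m\notin[S]}w_m\one_m,\qquad y':=y+\alpha'\one_S,\qquad z:=x,\qquad z':=x+\alpha'Dh.
	\end{align*}
	The pair $(y,z)$ attains equality in \eqref{eq:dual}.
	The vector $Az'-y'$ vanishes on $[S]$. If $\alpha'$ is small enough, then $z'\geq0$ and the other entries of $Az'-y'$ still have the signs of $w$. So $(y',z')$ attains equality as well.
	Finally, $\norm{z'-z}=D\norm{h}\norm{y'-y}$, and $\alpha,\alpha'$ can be arbitrarily small.
\end{proof}

\end{document}
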